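# Cache Allocation under Nodal and Network-Wide Capacity Constraints: Beyond Pipage Rounding for Every Fixed Hop Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint choice of cache sizes and cached contents under nodal capacities and a network-wide storage budget. Mai, Ioannidis, Pesavento and Benmohamed gave a distributed adaptive algorithm with approximation ratio $1-1/e-\epsilon$. When request paths have at most $K$ links, pipage rounding attains $\rho_K=1-(1-1/K)^K$. To our knowledge this is the best known polynomial-time ratio, even for centralized algorithms. For every fixed $K\ge2$, we give a randomized distributed algorithm with expected ratio at least $\rho_K+c/K$, where $c>0$ is an absolute constant. As $K\to\infty$, its ratio is at least $1-1/e+(5/6-o(1))/(eK)$. Pipage rounding has $1/2$ in place of $5/6$, and under the Unique Games Conjecture any constant above $3/2$ is NP-hard to attain. The algorithm learns unknown Poisson demand from a sufficiently long finite window, and it communicates along request paths and a spanning tree. Its allocations are integral and never exceed a capacity or the budget. Its running time is a polynomial in the input size times a factor depending on $K$.

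**Index Terms:** Caching, distributed optimization, semidefinite programming, approximation algorithms.

## I. Introduction

An operator whose routers run in data centers can move storage from one router to another. Cache sizes then become decision variables, limited by the hardware at each site and by a common budget $M$. The operator wants to choose sizes and contents so as to save as much routing cost as possible. Since demand is not known in advance, the nodes should make this choice themselves, from the requests they observe.

Mai et al. [1] formulated this task as the problem (MaxCG). They designed a potential game whose equilibria approximate it within $1-1/e-\epsilon$, and showed that gradient play converges to an equilibrium. These equilibria are fractional. They may also exceed the budget, which is enforced through a penalty.

No constant above $1-1/e$ is attainable in polynomial time for all path lengths unless P = NP [2]. The relevant question is therefore what can be achieved under a hop limit $K$. Here the benchmark is the pipage ratio [3]

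$$\rho_K=1-\Big(1-\frac1K\Big)^K=1-\frac1e+\frac{1/2+o(1)}{eK}.$$

Our contributions, stated formally in Theorem 4, are as follows.

- For every fixed $K\ge2$, we obtain expected ratio at least $\rho_K+c/K$ with an absolute constant $c>0$. The topology, paths, link costs, catalog and capacities are arbitrary. Under the Unique Games Conjecture, the order $1/K$ of this gain is optimal.
- As $K\to\infty$, our ratio is at least $1-1/e+(5/6-o(1))/(eK)$. The advantage over $1-1/e$ is thus asymptotically $5/3$ times that of pipage rounding.
- The algorithm is distributed and needs no prior knowledge of the Poisson rates. It reaches its guarantee in finite time, and its allocation is integral and feasible at all times.

These gains have a cost. Unlike [1], we use a spanning tree. The running time also contains a large factor depending on $K$, and we do not compute $c$.

Section II discusses earlier work and Section III gives the model. Section IV develops a semidefinite relaxation and two rounding rules. Section V presents the distributed algorithm and the main theorem, and Section VI concludes.

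## II. Related Work

(MaxCG) maximizes a coverage function under a matroid constraint, so continuous greedy gives ratio $1-1/e$ [4]. The ratio $\rho_K$ is due to Ageev and Sviridenko [3]. Their method was applied to caching by Shanmugam et al. [5], and was made distributed for fixed cache sizes by Ioannidis and Yeh [6]. Si Salem et al. [7] extend it to adversarial online problems over any matroid. Their algorithm is centralized and uses the same relaxation.

Semidefinite programming is known to help when there are few constraints. For $K=2$ and one cardinality constraint, it beats $\rho_2=3/4$ [8], [9]. Makarychev, Pittu and Vakilian [10] treat Max-Cut with a constant number of cardinality constraints. For $K=2$ and a general matroid, Rezazadeh [11] obtains $3/4+1/(4d)$ from a solution of covariance rank $d$, and shows that the relaxation used there gives no uniform improvement. Our problem has one constraint per node in addition to the budget, and our gain does not decay with the instance size. The hardness result we quote is due to Anand and Lee [12].

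Several of our tools come from earlier work. The relaxation is a moment lift in the style of Lovász and Schrijver [13]. Rounding through a function of a Gaussian projection follows [14], [15]. Raghavendra and Tan [9] showed that small global correlation lets a rounding respect a global constraint, and obtained it by conditioning in a hierarchy. We obtain it by a search that needs only local storage, analyzed by an energy argument of the Frieze–Kannan type [16]. Representing a semidefinite iterate by Gaussian samples is due to Shinde, Narayanan and Saunderson [17]. The main new step is a rounding that respects all nodal capacities at once while keeping enough negative correlation along every path.

## III. Preliminaries and Problem Formulation

### A. Notational Conventions

We write $y(U)=\sum_{j\in U}y_j$ and $[a]_+=\max\{a,0\}$. The principal submatrix of $P$ on $U$ is $P[U]$. Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For a real random variable, $\|X\|=(\mathbb EX^2)^{1/2}$.

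We use three facts about jointly Gaussian variables. For (G1) and (G2), see [18].

**(G1)** If $X$ is a polynomial of degree at most two, then $(\mathbb E|X|^r)^{1/r}\le(r-1)\|X\|$ for $r\ge2$. Hence $\Pr(|X|>t\|X\|)\le e^{-t/e}$ for $t\ge2e$. If $\mathbb EX=0$ and $\|X\|\to0$, summing the exponential series gives $\mathbb Ee^{-X}=1+\|X\|^2/2+O(\|X\|^3)$.

**(G2)** If two Gaussians have correlation $r$, then any functions $X$ of the first and $Y$ of the second satisfy $|\mathrm{Cov}(X,Y)|\le|r|\,\|X\|\,\|Y\|$.

**(G3)** If $X$ is a convex quadratic polynomial, then $\mathbb Ee^{-X}\le\exp(-\mathbb EX+\frac12\mathrm{Var}X)$.

To verify (G3), write $X-\mathbb EX=\sum_i(b_ig_i+k_i(g_i^2-1))$ with independent standard $g_i$ and $k_i\ge0$. Then

$$\ln\mathbb Ee^{\mathbb EX-X}=\sum_i\Big(k_i-\tfrac12\ln(1+2k_i)+\frac{b_i^2}{2(1+2k_i)}\Big)\le\sum_i\Big(k_i^2+\frac{b_i^2}2\Big).$$

### B. System Model

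We use the model of [1], [6]. A connected network has node set $\mathcal V$ and catalog $\mathcal C$. Item $i$ is stored permanently at a set $\mathcal S_i$ of servers. A request $(i,p)\in\mathcal R$ follows a simple path $p$ that meets $\mathcal S_i$ only at its last node. Requests arrive as independent Poisson processes with rates $\lambda_{(i,p)}$. Carrying an item over link $(u,v)$ costs $w_{uv}\ge0$. Every path has at most $K$ links and total cost at most $W$.

Nodes can send control messages along request paths and along a rooted spanning tree. We count operations on real numbers, and allow Gaussian sampling and eigendecomposition of locally stored matrices.

### C. Problem Statement

Let $x_{vi}\in\{0,1\}$ indicate that node $v$ stores item $i$. Problem (MaxCG) is to maximize the caching gain

$$F(x)=\sum_{(i,p)\in\mathcal R}\lambda_{(i,p)}\sum_{k=1}^{|p|-1}w_{p_{k+1}p_k}\Big(1-\prod_{l=1}^k(1-x_{p_li})\Big).$$

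Servers keep their items, node $v$ stores at most $\bar c_v$ items, and the network stores at most $M$ items. We assume feasibility and denote the optimum by $F^*>0$.

We first remove the permanent copies. Let $c_v$ and $B$ be the remaining integer capacities and budget. Let $J$ be the set of pairs $(v,i)$ with $v\notin\mathcal S_i$ and $c_v\ge1$. Let $J_v$ be the pairs at $v$, and put $N=|J|$. We may assume $1\le B\le N$ and $c_v\le|J_v|$.

Each term of $F$ involves a *prefix* $Q\subseteq J$ with $|Q|\le K$. After discarding empty prefixes, the problem is to maximize

$$F(x)=\sum_Q\omega_Qf_Q(x),\qquad f_Q(x)=1-\prod_{j\in Q}[1-x_j]_+,$$

over $x\in\{0,1\}^J$ with $x(J_v)\le c_v$ and $x(J)\le B$. Here $\omega_Q\ge0$.

This formula defines $f_Q$ for all nonnegative vectors. It is monotone, and it is concave along nonnegative directions in the unit cube. Therefore

$$f_Q(\theta q)\ge\theta f_Q(q)\qquad(q\ge0,\ 0\le\theta\le1).\tag{1}$$

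## IV. Centralized Approaches

### A. Known Bounds

Let $h(s)=1-(1-s/K)^K$. For $y\in[0,1]^J$, the AM–GM inequality and the concavity of $h$ give

$$f_Q(y)\ge h(y(Q))\ge\rho_K\min\{1,y(Q)\}.\tag{2}$$

This inequality is the source of the pipage ratio.

In the other direction, fix $K\ge3$ and $\epsilon>0$, and assume the Unique Games Conjecture (a proof was recently announced [19]). Anand and Lee [12, Thm. 3.1] show that it is NP-hard to approximate the maximum number of edges of a $K$-uniform hypergraph covered by $k$ vertices within a factor $\bar\rho_K+\epsilon$, where

$$\bar\rho_K=1-\Big(1-\frac1{K-1}\Big)^K=1-\frac1e+\frac{3/2+o(1)}{eK}.$$

The same bound holds for (MaxCG). Use one item, one server, a unit cache for each vertex, and $M=k+1$. For each edge, route a request through its vertices to the server. Links at the server cost one, and all other links cost zero.

### B. Semidefinite Relaxation

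Let $P$ be a symmetric matrix indexed by $\{0\}\cup J$, and write $y_j=P_{0j}$. Problem (SDP) is

$$\begin{aligned}
\max\ &\textstyle\sum_Q\omega_Qz_Q\\
\text{s.t. }&P\succeq0,\quad P_{00}=1,\quad P_{jj}=y_j,\quad y(J)\le B,\quad 0\le z_Q\le1,\\
&P[J_v]\preceq c_v\,\mathrm{Diag}(y)\quad\text{for all }v,\\
&P[Q]\preceq\mathrm{Diag}(y)+(y(Q)-z_Q)I\quad\text{for all }Q.
\end{aligned}$$

In each matrix inequality, $y$ is restricted to the relevant indices.

A feasible allocation $x$ gives the feasible point $P=(1,x)(1,x)^{\mathsf T}$, $z_Q=f_Q(x)$. This holds because a binary vector $x$ with $n$ ones satisfies $xx^{\mathsf T}\preceq n\,\mathrm{Diag}(x)$.

For the rest of this section, fix a feasible $(P,z)$ and put $\Sigma=P[J]-yy^{\mathsf T}\succeq0$. Then $\sigma_j^2:=\Sigma_{jj}=y_j(1-y_j)$, and

$$\Sigma[J_v]\preceq c_v\mathrm{Diag}(y)-yy^{\mathsf T},\qquad
\Sigma[Q]\preceq\mathrm{Diag}(y)+(y(Q)-z_Q)I-yy^{\mathsf T}.\tag{3}$$

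It follows that $y\in[0,1]^J$, $y(J_v)\le c_v$ and $z_Q\le y(Q)$.

Both rounding rules perturb $y$ using a sample $\xi\sim\mathcal N(0,\Sigma)$. Each pair $j$ proposes a zero-mean change $\delta_j$ that depends on $\xi_j$. Each node then offsets the sum of its proposals using its items and its unused capacity. Given positive weights $a_j$ for the items and $a_0$ for unused capacity, define

$$Z_v=\frac{\delta(J_v)}{\sum_{j\in J_v}a_jy_j+a_0(c_v-y(J_v))},\qquad d_j=\delta_j-a_jy_jZ_v\quad(j\in J_v).\tag{4}$$

Then $\mathbb Ed=0$ and $d(J_v)=a_0(c_v-y(J_v))Z_v$. For $\theta\in[0,1]$, the vector $y+\theta d$ therefore respects the capacity of $v$ whenever $a_0Z_v\le1$.

Also, $d(J_v)$ equals $\delta(J_v)$ times a constant in $[0,1]$. If $\|\delta_j\|\le b_j\sigma_j$ for all $j$, then (G2) and Cauchy–Schwarz give

$$\|d(J)\|^2\le\sum_{j,k}b_jb_k|\Sigma_{jk}|\le\|\Sigma\|_F\sum_jb_j^2.\tag{5}$$

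### C. Rounding for Any Hop Limit

**Rule A.** Fix $\tau>0$ with $4K\sqrt\tau\le1/2$, and let $H=\{j:y_j\ge1/(2K)\}$. For $j\in H$, let $\delta_j$ be $\tau\xi_j$ clipped to $[-\sqrt\tau,\sqrt\tau]$. For $j\notin H$, let $\delta_j=0$. Take all weights in (4) equal to one, and output $q=y+d$.

**Theorem 1.** For each $K\ge2$ there are $\tau,\gamma_K>0$, depending only on $K$, such that Rule A always gives $q\ge0$ and $q(J_v)\le c_v$, and

$$\mathbb Ef_Q(q)\ge(\rho_K+\gamma_K)z_Q\ \text{ for all }Q,\qquad\mathbb E[q(J)-B]_+\le\sqrt{B\|\Sigma\|_F}.$$

*Proof.* We have $|\delta_j|\le2K\sqrt\tau\,y_j$. Hence $|Z_v|\le2K\sqrt\tau$ and $|d_j|\le4K\sqrt\tau\,y_j$, which gives nonnegativity and the nodal constraints. The budget estimate follows from (5), since $\tau^2|H|\le2K\tau^2B\le B$.

Fix $Q$, pad it to size $K$ with zero coordinates, and write $z=z_Q$. Define

$$\Gamma=1-z+\sum_{j\in Q}|y_j-1/K|.$$

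Implied constants in this proof depend only on $K$.

*Small $\Gamma$.* If $\Gamma$ is small enough, then $Q\subseteq H$ and $q_j\le1$ on $Q$. For $j\in Q\cap J_v$, put $r_j=y_j\xi(H\cap J_v)/c_v$. Since $|H\cap J_v|\le2Kc_v$, clipping has a uniformly vanishing effect:

$$\|d_j/\tau-(\xi_j-r_j)\|=o(1)\qquad(\tau\to0).$$

By (3), every $U\subseteq J_v$ satisfies $\|\xi(U)\|^2\le c_vy(U)-y(U)^2\le c_v^2/4$. Thus $\|r_j\|\le y_j/2$. The second inequality in (3) gives $\|\xi(Q)\|^2=O(\Gamma)$.

Let $\bar r=r(Q)/K$, $\tilde r_j=r_j-\bar r$ and $\tilde\xi_j=\xi_j-\xi(Q)/K$. Both $\tilde r$ and $\tilde\xi$ sum to zero over $Q$. Using $\|X-Y\|^2\ge\frac12\|X\|^2-\|Y\|^2$, we obtain

$$\begin{aligned}
\sum_{j\ne k}\mathbb E(\tilde\xi_j-r_j)(\tilde\xi_k-r_k)
&=K(K-1)\|\bar r\|^2-\sum_j\|\tilde\xi_j-\tilde r_j\|^2\\
&\le(K-1)\sum_j\|r_j\|^2-\frac12\sum_j\|\tilde\xi_j\|^2\\
&\le\frac{K-1}{4K}-\frac{K-1}{2K}+O(\sqrt\Gamma)\le-\frac18+O(\sqrt\Gamma).
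\end{aligned}$$

Now expand $\prod_{j\in Q}(1-y_j-d_j)$. The linear terms have mean zero. Terms of degree at least three have expectation $O(\tau^3)$ by Hölder's inequality. Hence

$$\mathbb Ef_Q(q)\ge f_Q(y)+\tau^2\Big(\tfrac1{16}(1-1/K)^{K-2}-O(\sqrt\Gamma)-o(1)\Big).$$

By (2), there is a $\Gamma_0>0$ such that $\mathbb Ef_Q(q)\ge(\rho_K+\tau^2/100)z$ whenever $\Gamma\le\Gamma_0$ and $\tau$ is small enough.

*$\Gamma\ge\Gamma_0$.* If $z\le1/2$, then $f_Q(y)\ge h(z)\ge2h(1/2)z$, and $2h(1/2)>\rho_K$ by strict concavity. If $z\ge1/2$, then equality in $f_Q(y)\ge\rho_Kz$ requires $z=y(Q)=1$ and equality in AM–GM. This means $\Gamma=0$.

By compactness, there is therefore a $\kappa>0$, independent of $\tau$, such that $f_Q(y)\ge(\rho_K+\kappa)z$ whenever $\Gamma\ge\Gamma_0$. By (1), $f_Q(q)\ge(1-4K\sqrt\tau)f_Q(y)$. Choosing $\tau$ small completes the proof. ∎

### D. Rounding for Long Paths

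To get an explicit constant, we change the marginals by amounts comparable to their size.

**Rule B.** Fix a small $\epsilon>0$ and let $\theta=1-\epsilon$. Put $g_j=\xi_j/\sigma_j$, or let $g_j$ be an independent standard Gaussian if $\sigma_j=0$. Define

$$t_j=\min\Big\{\sqrt{Ky_j},\frac43\Big\},\qquad\phi_j=\frac{t_j}{\sqrt K},\qquad\delta_j=\phi_j\sigma_j\Big(\frac{(\sqrt2+g_j)^2}3-1\Big).$$

In (4), use $a_j=a(t_j)$ and $a_0=a(0)$, where

$$a(t)=\frac{1+t^2}2+4(t-1)^2.$$

On $[0,4/3]$ we have $0<a(t)\le9/2$. Call node $v$ *good* if $|Z_v|\le K^{-1/4}$. Output $q_j=y_j+\theta d_j$ at good nodes and $q_j=0$ elsewhere.

The analysis needs the following inequality.

**Lemma 1.** For $m>0$ and $t=\min\{\sqrt m,4/3\}$,

$$m+\frac5{3m}+\frac89(4t-2-t^2)-\frac29a(t)^2\ge\frac{10}3.$$

*Proof.* The left side increases for $m\ge16/9$. So we may assume $m=(1+b)^2$ with $-1<b\le1/3$. The left side minus the right side is then

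$$b^2\Big[\frac{5(3+2b)}{3(1+b)^2}-\Big(\frac{19}9+2b+\frac92b^2\Big)\Big].$$

The first term in the bracket decreases in $b$. For $b\le0$, the bracket is at least $5-\frac{19}9-\frac52>0$. For $b\ge0$, it is at least $\frac{55}{16}-\frac{59}{18}>0$. ∎

**Theorem 2.** There is an absolute constant $C$ with the following property. For every sufficiently small $\epsilon>0$ and all $K\ge K_0(\epsilon)$, Rule B always gives $q\ge0$ and $q(J_v)\le c_v$, and

$$\mathbb Ef_Q(q)\ge\Big(1-\frac1e+\frac{5/6-C\epsilon}{eK}\Big)z_Q\ \text{ for all }Q,\qquad
\mathbb E[q(J)-B]_+\le2\sqrt{B\|\Sigma\|_F}+\frac B{K^2}.$$

*Proof.* All $o(\cdot)$ terms refer to $K\to\infty$ with $\epsilon$ fixed, and are uniform over instances.

For a centered quadratic polynomial $X$, let $X'$ and $X''$ be its linear and centered quadratic parts. These parts are orthogonal. We have

$$\delta_j'=\tfrac{2\sqrt2}3\phi_j\xi_j,\qquad\delta_j''=\tfrac13\phi_j\sigma_j(g_j^2-1).$$

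If $\Omega$ is the correlation matrix of $g$, then

$$\mathbb E\delta_j'\delta_k'=\tfrac89\phi_j\phi_k\Sigma_{jk},\qquad\mathbb E\delta_j''\delta_k''=\tfrac29\phi_j\phi_k\Sigma_{jk}\Omega_{jk}.$$

By the Schur product theorem, a diagonal matrix that dominates $\Sigma[U]$ also dominates the entrywise product $(\Sigma\circ\Omega)[U]$. Thus (3) controls both parts.

*Step 1: nodes.* Let $\langle\cdot\rangle_v$ be the average that gives mass $y_j/c_v$ to $t_j$ for $j\in J_v$, and the remaining mass to $t=0$. The denominator in (4) is $c_v\langle a\rangle_v$. By (3),

$$\|\delta'(J_v)\|^2\le\frac{8c_v^2}{9K}\big(\langle t^2\rangle_v-\langle t\rangle_v^2\big)\le\frac{8c_v^2}{9K}\langle(t-1)^2\rangle_v,\qquad
\|\delta''(J_v)\|^2\le\frac{2c_v^2}{9K}\langle t^2\rangle_v.$$

The weights were chosen so that $8(t-1)^2+t^2=2a(t)-1$. Therefore

$$2\|Z_v'\|^2+\|Z_v''\|^2\le\frac2{9K}\cdot\frac{2\langle a\rangle_v-1}{\langle a\rangle_v^2}\le\frac2{9K}.\tag{6}$$

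By (G1), any given $K$ nodes are all good except with probability $O(K^{-10})$.

Since $\phi_j\sigma_j\le y_j$, we have $y_j+\theta\delta_j\ge\epsilon y_j$ and $\|d_j\|=O(y_j)$. For large $K$, a good node satisfies $a_0Z_v\le1$ and

$$q_j\ge(1-5K^{-1/4}/\epsilon)(y_j+\theta\delta_j)\ge0.\tag{7}$$

This proves nonnegativity and the nodal constraints.

By (5), $\|d(J)\|^2\le\frac{10}9B\|\Sigma\|_F$. By Cauchy–Schwarz, emptying the nodes that are not good changes the total by $O(BK^{-5})$ in expected absolute value. The budget estimate follows.

*Step 2: variance along a prefix.* Fix $Q$ with $z=z_Q>0$. Sums below run over $j\in Q$. Put

$$s=y(Q),\qquad\Delta=s-z,\qquad\Phi=\sum\phi_j^2\le\min\{s,\tfrac{16}9\},\qquad\Psi=\sum\phi_j^2y_j\le\frac{16s}{9K}.$$

By (3),

$$\|\delta'(Q)\|^2\le\frac89\Big(\Psi+\Delta\Phi-\big(\textstyle\sum\phi_jy_j\big)^2\Big),\qquad\|\delta''(Q)\|^2\le\frac29(\Psi+\Delta\Phi).\tag{8}$$

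Write $d(Q)=\delta(Q)-Y$, where $Y=\sum a_jy_jZ_{v(j)}$ and $v(j)$ is the node of $j$. Both $\delta''(Q)$ and $Y''$ are nonnegative combinations of variables $g_k^2-1$, so their covariance is nonnegative. Hence

$$\|d(Q)\|^2\le2\|\delta'(Q)\|^2+\|\delta''(Q)\|^2+2\|Y'\|^2+\|Y''\|^2.$$

Apply (8) to the first two terms. For the last two, apply (6) and the triangle inequality for the norm $(2\|X'\|^2+\|X''\|^2)^{1/2}$. This gives

$$\|d(Q)\|^2\le2\Delta\Phi+2\Psi-\frac{16}9\Big(\sum\phi_jy_j\Big)^2+\frac2{9K}\Big(\sum a_jy_j\Big)^2.\tag{9}$$

*Step 3: the case $\Delta+1-z\ge K^{-1/8}$.* The variable $G=s+\theta\delta(Q)$ is a nonnegative convex quadratic polynomial. By (8), its variance is at most $\frac{160}{81}(s/K+\Delta)$. So (G3) gives

$$\mathbb Ee^{-G}\le\exp\big(-(1-80/K)(z+\Delta/81)\big).$$

When all nodes of $Q$ are good, (7) gives $f_Q(q)\ge(1-5K^{-1/4}/\epsilon)(1-e^{-G})$. Since $\|G\|=O(s)$, the other outcomes contribute $O(K^{-5})\min\{1,s\}$ to $\mathbb E(1-e^{-G})$. Thus

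$$\mathbb Ef_Q(q)\ge1-e^{-z-\Delta/81}-O(K^{-1/4}/\epsilon)\min\{1,s\}.$$

Now $1-e^{-z}\ge(1-1/e)z+z(1-z)/(2e)$ on $[0,1]$. Hence, for an absolute constant $c_1>0$,

$$1-e^{-z-\Delta/81}-(1-1/e)z\ge c_1\big(z(1-z)+\min\{1,\Delta\}\big)\ge\frac{c_1}2K^{-1/8}\min\{1,s\}.$$

The last inequality is immediate if $\Delta\ge1$. Otherwise it follows from $\min\{1,s\}(\Delta+1-z)\le2\Delta+z(1-z)$. For large $K$ we conclude that $\mathbb Ef_Q(q)\ge(1-1/e+1/K)z$.

*Step 4: the case $\Delta+1-z<K^{-1/8}$.* Here $s=1+o(1)$. Let $\langle\cdot\rangle$ be the average over $Q$ with weights $y_j/s$, ignoring zero weights, and let $m_j=Ky_j$. Then (9) becomes

$$\|d(Q)\|^2\le2\Delta\Phi+\frac{V+o(1)}K,\qquad V=2\langle t^2\rangle-\frac{16}9\langle t\rangle^2+\frac29\langle a\rangle^2.\tag{10}$$

Note that $0\le V<9$, and that $\|d(Q)\|=o(1)$. Define

$$\kappa=\min\Big\{1,\frac{12}{K\sum y_j^2}\Big\},\qquad R=\frac\kappa2\sum(y_j+\theta d_j)^2.$$

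By (G1) and the triangle inequality, $(\mathbb ER^4)^{1/4}=O(1/K)$. For $u\ge0$ we have $[1-u]_+\le e^{-u-u^2/2}$. Therefore

$$1-\mathbb Ef_Q(q)\le e^{-s}\,\mathbb E\big[e^{-\theta d(Q)}(1-R+R^2/2)\big]+O(K^{-10}).$$

By (G1), $\|e^{-\theta d(Q)}-1\|=o(1)$, and the expectation on the right equals

$$1+(1+o(1))\frac{\theta^2}2\|d(Q)\|^2-\mathbb ER+o(1/K).$$

Since $\Phi\le s=1+o(1)$ and $\theta<1$ is fixed, $(1+o(1))\theta^2\Delta\Phi\le\Delta$ for large $K$. Using (10), $s=z+\Delta$ and $1+u\le e^u$, we obtain

$$1-\mathbb Ef_Q(q)\le\exp\Big(-z-\frac{\Xi}{2K}\Big)+o(1/K),\qquad\Xi=2K\,\mathbb ER-\theta^2V.\tag{11}$$

If $\kappa<1$, then $2K\,\mathbb ER\ge12$ and so $\Xi\ge3$.

If $\kappa=1$, then $\sum y_j^2\le12/K$. We have $\|\delta_j\|^2=\frac{10}9\phi_j^2y_j(1-y_j)$ and $\|d_j-\delta_j\|=O(y_j/\sqrt K)$. It follows that

$$2K\,\mathbb ER=\langle m\rangle+\tfrac{10}9\theta^2\langle t^2\rangle+o(1).$$

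Use $\langle t\rangle^2\ge2\langle t\rangle-1$ and $\langle a\rangle^2\le\langle a^2\rangle$, and then Lemma 1:

$$\begin{aligned}
\Xi&\ge\langle m\rangle+\tfrac89\big(2\langle t\rangle^2-\langle t^2\rangle\big)-\tfrac29\langle a\rangle^2-O(\epsilon)-o(1)\\
&\ge\tfrac{10}3-\tfrac53\langle1/m\rangle-O(\epsilon)-o(1).
\end{aligned}$$

The hop limit gives $\langle1/m\rangle\le|Q|/(Ks)\le1+o(1)$. So $\Xi\ge5/3-O(\epsilon)-o(1)$ in both cases. Substituting in (11), and using $1-e^{-z}\ge(1-1/e)z$ and $e^{-z}\ge z/e$, proves the theorem. ∎

## V. Distributed Algorithm Based on the Semidefinite Relaxation

Both rules are local, since node $v$ needs only its own coordinates of $y$ and $\xi$. Their budget excess is small when $\|\Sigma\|_F$ is small compared with $B$. We now show how the nodes find such a solution and remove the remaining excess.

Until Theorem 4, the weights $\omega_Q$ are fixed and each is known to the first node of its path. Let $x^*$ be an optimal allocation for these weights.

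### A. Distributed Solution of the Relaxation

For a *center* $\mu\in\mathbb R^J$, define

$$A_\mu(P)=\Sigma+(y-\mu)(y-\mu)^{\mathsf T}=P[J]-y\mu^{\mathsf T}-\mu y^{\mathsf T}+P_{00}\,\mu\mu^{\mathsf T}.$$

This matrix is linear in $P$. If $(\zeta_0,\zeta)\sim\mathcal N(0,P)$, then $\zeta-\zeta_0\mu\sim\mathcal N(0,A_\mu(P))$. Taking $\mu=y$ gives the sample $\xi$ needed for rounding.

Fix $\eta\in(0,1)$ and an integer $L$. The *test* associated with $u\in\mathbb R^J$ is the linear constraint

$$u^{\mathsf T}A_\mu(P)u\le\eta^2B^2.\tag{12}$$

The allocation $x^*$ satisfies it exactly when $|u^{\mathsf T}(x^*-\mu)|\le\eta B$.

**Lemma 2.** Suppose the nodes hold their own coordinates of a center with $\|\mu\|_2\le2\sqrt B$, and of at most $L$ test vectors with $\|u\|_2^2\le\sqrt LB$. For any $\beta>0$ there is a distributed solver with the following properties.

1. It either reports failure or determines a feasible point $(P,z)$ of (SDP). In the latter case, each node obtains its coordinates of $y$ and of two samples that, given $P$, are independent with law $\mathcal N(0,P)$.
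2. If $x^*$ satisfies all the tests, then with probability at least $1-\beta$ it returns a point of value at least $(1-\eta)F^*$ that satisfies each test with right side $2\eta^2B^2$.
3. Its computation and communication are polynomial in the instance size, $L$, $1/\eta$ and $1/\beta$.

The solver is a penalized version of the method of [17]. It is described and analyzed in the Appendix.

### B. Algorithm Design

*1) Search.* Start with $\mu=0$ and an empty list of tests. In one *stage*, the nodes call the solver with the current list. They use its first sample to obtain $u\sim\mathcal N(0,A_\mu(P))$. They then explore the following branches in turn.

- **Keep:** append $u$ to the list.
- **Move** (two branches, if $u\ne0$): replace $\mu$ by $\mu\pm\eta Bu/\|u\|_2^2$ and empty the list.

A branch is abandoned if the solver fails, if $\|u\|_2^2>\sqrt LB$, if $\|\mu\|_2>2\sqrt B$, or if it has made more than $\sqrt L/\eta^2$ moves.

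A branch ends when its list contains $L$ vectors. Its output is the average of its last $L$ solutions, which is feasible by convexity. The sum of their second samples, divided by $\sqrt L$, is a fresh Gaussian sample for this average. The size of the whole search is bounded in terms of $\eta$ and $L$.

*2) Rounding.* For each output, the nodes apply Rule A or Rule B to get $q$. They compute $q(J)$ on the tree and set

$$\vartheta=B/\max\{B,q(J)\},\qquad\bar q_j=\min\{1,\vartheta q_j\}.$$

They then apply randomized pipage steps [3], [20]. A step takes two fractional coordinates and makes one of them integral, preserving their sum and both expectations.

Each node first does this among its own coordinates, until at most one is fractional. The leftover coordinates travel up the tree. Each node combines those it receives with its own in the same way, and forwards at most one. The root rounds the last coordinate, preserving its expectation. The decisions are then sent back down the tree.

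*3) Selection.* The nodes evaluate $F$ on each resulting allocation, using path messages and a sum on the tree. They install the best one. If all branches are abandoned, they keep the current allocation.

### C. Convergence

We first bound the loss in the final rounding.

**Lemma 3.** Let $q\ge0$ satisfy the nodal constraints. The allocation $X$ obtained from $q$ is always feasible, and

$$\mathbb EF(X)\ge F(q)-F^*\,[q(J)-B]_+/B.$$

*Proof.* The order of the pipage steps ensures $X(J_v)\le\lceil\bar q(J_v)\rceil\le c_v$ and $X(J)\le\lceil\bar q(J)\rceil\le B$.

On the unit cube, $F$ is multilinear with nonpositive mixed second derivatives. It is therefore convex along each pipage direction. Hence $F(\bar q)\le\mathbb EF(X)\le F^*$. By (1), $F(\bar q)\ge\vartheta F(q)$. Thus $F(q)-F(\bar q)\le(1/\vartheta-1)F^*$, as claimed. ∎

Next we show that the search finds a weakly correlated solution.

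**Theorem 3.** For every $\eta\in(0,1)$ there are $L$ and $\beta$, depending only on $\eta$, such that with probability at least $1-\eta$ some branch outputs a feasible point with

$$\sum_Q\omega_Qz_Q\ge(1-\eta)F^*,\qquad\|\Sigma\|_F\le5\eta B.$$

*Proof.* Follow the branch that keeps $u$ when $|u^{\mathsf T}(x^*-\mu)|\le\eta B$, and otherwise moves with the sign of $u^{\mathsf T}(x^*-\mu)$. On this branch $x^*$ satisfies every listed test.

Initially $\|x^*-\mu\|_2^2\le B$. Each move decreases this quantity by at least

$$\eta^2B^2/\|u\|_2^2\ge\eta^2B/\sqrt L.$$

So the branch makes at most $\sqrt L/\eta^2$ moves and always has $\|\mu\|_2\le2\sqrt B$. It consists of at most $n=1+\sqrt L/\eta^2$ *runs* with a fixed center, each of at most $L$ stages.

At every stage $\mathrm{tr}\,A_\mu(P)\le(\sqrt B+\|\mu\|_2)^2\le9B$. Diagonalizing the covariance and applying Jensen's inequality gives

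$$\mathbb E\|u\|_2^4\le243B^2,\qquad\mathbb E\exp\big(\|u\|_2^2/(36B)\big)\le\sqrt2.$$

Hence the probability that some sample is too long, or that some solver call misses its guarantee, is at most $nL(\sqrt2e^{-\sqrt L/36}+\beta)$.

Within a run, denote the samples by $u_l$ and their covariances by $A_l$. The matrices $E_k=\sum_{l\le k}(u_lu_l^{\mathsf T}-A_l)$, stopped at the end of the run, form a martingale. Doob's inequality gives

$$\Pr\Big(\max_k\|E_k\|_F>\eta^2LB\Big)\le\frac{243}{\eta^4L}.$$

Summed over all runs, this is $O(\eta^{-6}L^{-1/2})$. Choose $L\ge81/\eta^2$ large, and then $\beta$ small, so that all failure probabilities sum to at most $\eta$.

If no failure occurs, the last run has $L$ stages, and $u_l^{\mathsf T}A_ku_l\le2\eta^2B^2$ for $l<k$. Since $\|A_k\|_F\le9B$,

$$\begin{aligned}
\Big\|\sum_kA_k\Big\|_F^2
&=\sum_k\|A_k\|_F^2+2\sum_{l<k}u_l^{\mathsf T}A_ku_l-2\sum_k\mathrm{tr}(E_{k-1}A_k)\\
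&\le81LB^2+2\eta^2L^2B^2+18\eta^2L^2B^2\le25\eta^2L^2B^2.
\end{aligned}$$

By linearity of $A_\mu$, the averaged solution satisfies $0\preceq\Sigma\preceq L^{-1}\sum_kA_k$. This gives the norm bound. The value bound holds for each of the $L$ solutions, and hence for their average. ∎

To make the algorithm adaptive, each node counts the requests that originate at it during a window of length $T$. The network then runs the procedure above with the empirical rates. These counts do not depend on what is cached. We can now state the main result.

**Theorem 4.** There are an absolute constant $c>0$ and numbers $\alpha_K$, $C_K$ with

$$\alpha_K\ge1-\Big(1-\frac1K\Big)^K+\frac cK\quad(K\ge2),\qquad
\alpha_K\ge1-\frac1e+\frac{5/6-o(1)}{eK}\quad(K\to\infty),$$

such that the following holds for every instance of (MaxCG) whose paths have at most $K$ links. The parameters $\tau,\epsilon,\eta,L,\beta$ and the choice of rule depend only on $K$.

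1. The algorithm always returns an integral allocation $X$ that satisfies every nodal capacity and the network-wide budget.
2. If the Poisson rates are constant during a window of length $T\ge C_KWM\ln(2|\mathcal V||\mathcal C|)/F^*$, then $\mathbb EF(X)\ge\alpha_KF^*$.
3. Computing $X$ from the counts takes at most $C_K\,\mathrm{poly}(|\mathcal V|,|\mathcal C|,|\mathcal R|)$ operations and messages. The degree of the polynomial does not depend on $K$.

*Proof.* Claim 1 follows from Lemma 3. Claim 3 follows from Lemma 2 and the bound on the size of the search.

For claim 2, let $\hat F$ be the empirical gain and $\hat F^*$ its optimum. For Rule A, put $\alpha=\rho_K+\gamma_K$. For Rule B, let $\alpha$ be the ratio in Theorem 2 minus $K^{-2}$.

The branch identified in Theorem 3 does not depend on the second samples. So Theorem 1 or Theorem 2 applies to its output. The selected allocation is at least as good under $\hat F$ as the allocation from this branch. Together with Lemma 3, this gives

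$$\mathbb E[\hat F(X)\mid\text{counts}]\ge(\alpha-O(\sqrt\eta))\hat F^*.$$

For a fixed feasible $x$, the variable $T\hat F(x)$ is compound Poisson, with jumps in $[0,W]$ and mean $TF(x)\le TF^*$. Bernstein's inequality gives

$$\Pr\big(|\hat F(x)-F(x)|>\eta F^*\big)\le2\exp\Big(-\frac{\eta^2TF^*}{3W}\Big).$$

There are at most $(N+1)^B$ feasible allocations. If $C_K$ is large enough, then with probability at least $1-\eta$ all of them are estimated within $\eta F^*$. Hence $\mathbb EF(X)\ge(\alpha-O(\sqrt\eta))F^*$.

For large $K$, use Rule B with $\eta=K^{-4}$. Let $\epsilon$ tend to zero slowly enough that $K\ge K_0(\epsilon)$. This gives the second bound on $\alpha_K$, which exceeds $\rho_K$ by $(1/3-o(1))/(eK)$.

For the finitely many remaining $K$, use Rule A with $\eta$ so small that the loss is at most $\gamma_K/2$. Then $\inf_KK(\alpha_K-\rho_K)>0$, which is the first bound. ∎

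**Remark 1.** The approximation analysis uses only $|Q|\le K$, and no other property of paths. The same ratios therefore hold for weighted maximum coverage of frequency at most $K$ under any truncated partition matroid.

### D. Implementation Considerations

*1) Local state.* No node stores $P$ or the global demand. A node stores its block $P[J_v]$, the blocks $P[Q]$ of the requests that originate at it, and its coordinates of a number of vectors bounded in terms of $K$.

*2) Eviction policy.* Candidate allocations are evaluated without being installed. To install the selected one, nodes first evict the items it omits. They fetch new items after the root confirms that all evictions are complete. Every intermediate allocation is contained in the old or the new one, so it is feasible.

*3) Choice of window.* Doubling successive windows eventually meets the condition of Theorem 4 under stationary demand, without knowledge of $F^*$. With a sufficiently long fixed window, the guarantee is restored after a change in demand as soon as one full new window has been processed.

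## VI. Conclusions

For every fixed hop limit $K\ge2$, a distributed adaptive algorithm can exceed the pipage ratio in expectation while meeting all capacity constraints exactly. If the ratio for large $K$ is written as $1-1/e+(\kappa+o(1))/(eK)$, we raise $\kappa$ from $1/2$ to $5/6$. Known hardness limits $\kappa$ to $3/2$ under the Unique Games Conjecture. We leave open the best value of $\kappa$, and whether $5/6$ can be attained in time polynomial in $K$ as well.

## References

[1] V. S. Mai, S. Ioannidis, D. Pesavento, and L. Benmohamed, "Optimal cache allocation for named data caching under network-wide capacity constraint," arXiv:1810.07229, 2018.

[2] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[3] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, 2004.

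[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[5] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[6] S. Ioannidis and E. Yeh, "Adaptive caching networks with optimality guarantees," in *SIGMETRICS*, 2016.

[7] T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi, and S. Ioannidis, "Online submodular maximization via online convex optimization," arXiv:2309.04339, 2023.

[8] U. Feige and M. Langberg, "Approximation algorithms for maximization problems arising in graph partitioning," *J. Algorithms*, 2001.

[9] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *SODA*, 2012.

[10] Y. Makarychev, M. R. Pittu, and A. Vakilian, "Max-Cut with multiple cardinality constraints," arXiv:2507.12607, 2025.

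[11] N. Rezazadeh, "Covariance-rank rounding and a sharp integrality gap for a matroid edge-coverage moment lift," arXiv:2610.17512, 2026.

[12] A. Anand and E. Lee, "Separating k-median from the supplier version," arXiv:2401.13819, 2024.

[13] L. Lovász and A. Schrijver, "Cones of matrices and set-functions and 0–1 optimization," *SIAM J. Optim.*, 1991.

[14] U. Feige and M. Langberg, "The RPR² rounding technique for semidefinite programs," *J. Algorithms*, 2006.

[15] M. Charikar and A. Wirth, "Maximizing quadratic programs: Extending Grothendieck's inequality," in *FOCS*, 2004.

[16] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[17] N. Shinde, V. Narayanan, and J. Saunderson, "Memory-efficient structured convex optimization via extreme point sampling," arXiv:2006.10945, 2020.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

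[19] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, 2026.

[20] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding for matroid polytopes and applications," arXiv:0909.4348, 2009.

[21] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.

[22] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, 1992.

## Appendix: The Distributed Solver

We prove Lemma 2. If all weights are zero, every allocation is optimal and no search is needed. Otherwise normalize so that $\sum_Q\omega_Q=1$. Every singleton is feasible, so $F^*\ge1/N$. Let $\nu>0$ be a sufficiently small inverse polynomial in the parameters of the lemma.

*Penalized problem.* Over the set $\{P\succeq0,\ \mathrm{tr}P\le B+1,\ 0\le z_Q\le1\}$, we maximize

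$$\sum_Q\omega_Qz_Q-2\nu^{-2}\,\Pi(P,z).$$

Here $\Pi$ is the sum of the squared violations of the tests and of the remaining constraints of (SDP). For a matrix inequality, the violation is the Frobenius norm of the positive part of the left side minus the right side. Thus $\Pi$ is the squared distance from an affine image of $(P,z)$ to a convex cone. The objective is concave, and its gradient has a polynomially bounded Lipschitz constant $\ell$.

On a set of diameter $D$, the Frank–Wolfe method with steps $\gamma_k=2/(k+2)$ has error $O(\ell D^2/k)$, provided its linear subproblems are solved within $O(\ell D^2/k)$ [21, Thm. 1]. Polynomially many iterations therefore give error at most $\nu$.

If $x^*$ satisfies the tests, the penalized optimum is at least $F^*$. The final iterate $(\tilde P,\tilde z)$ then has value at least $F^*-\nu$ and $\Pi\le\nu^2$. The solver reports failure if $\Pi>\nu^2$.

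*One iteration.* In the linear subproblem, each $z_Q$ is set to zero or one according to the sign of its partial derivative. The matrix part is either zero or $(B+1)bb^{\mathsf T}$, where $b$ is a leading unit eigenvector of the gradient. After a shift by a multiple of the identity, the randomized power method reaches the required accuracy in polynomially many matrix–vector products [22]. Independent repetitions reduce the total failure probability to $\beta$.

The gradient is a sum of four kinds of terms:

- a matrix supported on $\{0\}\cup J_v$ for each node;
- a matrix supported on $\{0\}\cup Q$ for each prefix;
- terms for $P_{00}$ and the budget, supported on row and column $0$;
- a multiple of $(-u^{\mathsf T}\mu,u)(-u^{\mathsf T}\mu,u)^{\mathsf T}$ for each test.

One matrix–vector product thus needs local work, one round trip on each request path, and $O(L)$ sums on the tree. The same messages suffice to update the stored blocks and the left sides of the tests.

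Each sample is maintained by the update from [17],

$$\hat\zeta\leftarrow\sqrt{1-\gamma_k}\,\hat\zeta+\sqrt{\gamma_k(B+1)}\;g\,b.$$

Here $g$ is a fresh standard Gaussian broadcast by the root, and $b=0$ if the zero matrix was selected. Starting from zero, the sample always has the current iterate as its covariance. The iterates do not depend on the samples.

*Exact feasibility.* Each constraint is now violated by at most $\nu$. Choose a matrix $E$, block diagonal with blocks $\{0\}$ and $J_v$, such that $\tilde P+E$ satisfies the equality constraints and has a diagonal block at every node with $c_v=1$. Leave all other entries unchanged.

At a node with $c_v=1$, the matrix $\tilde P[J_v]-\mathrm{Diag}(\tilde y)$ has eigenvalues at most $\nu$ and trace at least $-N\nu$. Hence $E$ has operator norm at most $2N\nu$. The point $(\tilde P+E,\tilde z)$ satisfies the constraints of these nodes exactly. It violates the budget and the other nodal and prefix constraints by at most $3N\nu$.

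Let $P^\circ$ be the second-moment matrix of $(1,x)$, where $x=0$ with probability $1/2$ and otherwise $x$ is a uniformly random standard basis vector. Its quadratic form is

$$\tfrac12b_0^2+\tfrac1{2N}\sum_j(b_0+b_j)^2\ge\frac{\|b\|_2^2}{6N}.$$

The point $(P^\circ,0)$ is feasible. It has slack at least $1/(2N)$ in the budget, in the prefix constraints, and at nodes with $c_v\ge2$. With $\gamma=12N^2\nu$, output

$$P=(1-\gamma)\tilde P+\big[(1-\gamma)E+\gamma P^\circ\big],\qquad z=(1-\gamma)\tilde z.$$

The bracketed matrix is positive semidefinite, since $\gamma/(6N)=2N\nu$. The added slack $\gamma/(2N)=6N\nu$ covers every violation. So $(P,z)$ is feasible. For small enough $\nu$, its value is at least $(1-\eta)F^*$ whenever that of $(\tilde P,\tilde z)$ is at least $F^*-\nu$, and each test holds with right side $2\eta^2B^2$.

Finally, the bracketed matrix is block diagonal on $J$. To sample from it, the nodes draw their blocks independently, and the root draws coordinate $0$ from its conditional law. The conditional mean and variance are computed by sums on the tree. Adding this sample to $\sqrt{1-\gamma}\,\hat\zeta$ gives a sample from $\mathcal N(0,P)$. ∎
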